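# One Counter per Arrival: A Short Proof of the Corrected HeavyGuardian Error Bound for Random-Order Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HeavyGuardian counts the hot items of a data stream with counters that decay with probability $b^{-C}$ on collisions. Its main theorem bounds the resulting error, assuming that hot items keep their cells and that only the least frequent item among them in each bucket is decayed. The inequality is printed with its signs reversed, and its derivation is heuristic. We give a short, rigorous proof of the corrected statement. For random arrival order and fully random hashing, we bound the probability that these assumptions hold and the error is at least $\epsilon N$. Our bound implies the original formula and needs no Zipfian assumption. The key idea is to start an imaginary counter at every arrival of the item: these counters never hold the same value, so a single geometric series bounds all their decays at once. Examples show that the formula fails for a fixed arrival order, fails without the assumption on which item is decayed, and fails as a conditional probability.

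## 1. INTRODUCTION

### 1.1 Background and Motivation

Frequency estimation and heavy hitter detection both require accurate counts for a few hot items among many cold ones. HeavyGuardian, due to Yang et al. [1], hashes items into $w$ buckets of $\lambda_h$ cells each. A newcomer to a full bucket decrements the smallest counter $C$ with probability $b^{-C}$, where $b>1$.

The main theorem of [1] (Theorem 2 there) concerns the $i^{th}$ hottest item $e_i$ in a Zipfian stream of $N$ arrivals and $M$ distinct items. Write $f_i$ for its frequency and $\hat f_i$ for its estimate. The theorem assumes that the cells of each bucket hold its hottest items, and it is meant to bound the probability of $f_i-\hat f_i\geqslant\epsilon N$ by

$$\delta=\frac{1}{2\epsilon N}\left[f_i-\sqrt{f_i^2-\frac{4P_{weak}E(V)}{b-1}}\right],\tag{1}$$

where

$$P_{weak}=\binom{i-1}{\lambda_h-1}\left(\frac1w\right)^{\lambda_h-1}\left(\frac{w-1}{w}\right)^{i-\lambda_h},\qquad E(V)=\frac1w\sum_{j=i+1}^{M}f_j.\tag{2}$$

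Its proof adds two assumptions: decays fall on the $\lambda_h^{th}$ hottest item of the bucket, and they occur at random while the counter grows.

The difficulty is feedback. A successful decay lowers the counter, which makes the next decay more likely. The derivation in [1] treats the counter value as uniform between $1$ and $E(\hat f_i)$, obtains a quadratic equation for $E(\hat f_i)$, and selects one root. Neither the uniformity nor the choice of root is proved.

### 1.2 Our Proposed Solution

We never compute the distribution of the counter. We start a counter at *each* arrival of $e_i$ and let all the counters share their coins. Their values stay distinct, so one colliding arrival costs them at most $\sum_{c\geqslant1}b^{-c}=1/(b-1)$ in expectation, in total. By symmetry, the expected loss of all these counters after the last arrival of $e_i$ equals the expected loss of the real counter over the whole stream. Markov's inequality finishes the proof.

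**Main result:** Suppose that the order is uniformly random and the hash function is fully random. Let $G$ be the event that $e_i$ keeps its cell and is decayed as assumed in [1] (Definition 4.1). Then

$$Pr\{G\text{ and }f_i-\hat f_i\geqslant\epsilon N\}\leqslant\frac{P_{weak}E(V)}{\epsilon N(f_i+1)(b-1)},$$

and the right side is at most $\delta$ whenever $\delta$ is real.

This is a corrected statement, because the printed one is false. We reverse its signs, interpret its randomness assumption as random arrival order, and bound a joint rather than a conditional probability. Like [1], we claim nothing about runs that violate the assumptions.

### 1.3 Main Contributions

1. We bound the expected loss of one decaying counter, up to its eviction, in a random-order stream (Theorem 1). The proof uses one invariant and one symmetry, with no approximation and no equation to solve.

2. We deduce the bound (1) in the form above, for arbitrary frequencies and all $b>1$, $w$, $\lambda_h$ and $i$ (Theorem 2).

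3. We give counterexamples to four other readings of the original statement (Section 5).

## 2. BACKGROUND

### 2.1 Error Bounds for Exponential Decay

The decomposition by $P_{weak}$ and $E(V)$, the geometric series and the use of Markov's inequality all come from [1]. The closest other work is HeavyKeeper [2], which has one cell per bucket. It gives a bound of the form $1/(\epsilon wf_i(b-1))$ for an item that holds its cell throughout, so the shape of our bound is not new. To our knowledge, that derivation also takes the counter value to be uniformly distributed. Theorem 1 removes the need for this step.

Li et al. [3, Lemma 3.1] quote the bound of [1] as an upper tail bound for arbitrary frequencies. They note that it ignores arrivals missed before an item is recorded. Cuckoo Heavy Keeper [4] uses decay only in a filter, and its analysis concerns a different structure.

### 2.2 Random Streams and Coupling

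Ben Mazziane et al. [5] analyze Elastic Sketch, which has a different eviction rule, on i.i.d. streams with ideal hashing. They use Markov chains and obtain limits as the stream grows.

Our tools are classical. Averaging over starting points is the idea of the cycle lemma [6] and of random walk duality [7]. Running copies of a process from different starting times with shared randomness goes back at least to Loynes [8]. Shared coins have also been used to couple approximate counters in sketches [9]. We have not seen these tools applied to exponential decay, and the proofs in Section 4 invoke no result from these works.

## 3. THE HEAVYGUARDIAN ALGORITHM

### 3.1 Operations

We need only the heavy part of the basic version, with full item IDs and unbounded counters. Each of the $w$ buckets has $\lambda_h$ cells, initially empty. An arriving item $e$ goes to bucket $h(e)$, where one of three things happens.

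*Case 1:* If $e$ has a cell, its counter increases by 1.

*Case 2:* Otherwise, if some cell is empty, $e$ takes it with counter 1.

*Case 3:* Otherwise, $e$ makes a *decay attempt* on a cell with the smallest counter $C$, which decreases by 1 with probability $b^{-C}$. If it reaches 0, then $e$ takes the cell with counter 1.

If $e_i$ has a cell at the end, $\hat f_i$ is the counter in that cell.

### 3.2 The Random Model

The items $e_1,\dots,e_M$ have fixed frequencies $f_1\geqslant\dots\geqslant f_M\geqslant1$ with sum $N$. "Hotter" means of smaller index. The Zipfian case has $f_j$ proportional to $j^{-\alpha}$. There are three independent sources of randomness:

- The $N$ arrivals come in uniformly random order.
- The values $h(e_j)$ are independent and uniform on the $w$ buckets.
- Each arrival carries an independent *label* $U$, uniform on $(0,1)$. Its attempt on a counter $C$, if it makes one, succeeds exactly when $U\leqslant b^{-C}$.

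Fix $i$. A *challenger* is an arrival of an item $e_j$ with $j>i$ and $h(e_j)=h(e_i)$. Let $V$ be the number of challengers. Let $W$ be the event that exactly $\lambda_h-1$ hotter items share the bucket of $e_i$.

Then $Pr\{W\}=P_{weak}$ and $E(V)$ are given by (2), with $0^0=1$ and with $P_{weak}=0$ for $i<\lambda_h$. Moreover, $W$ and $V$ are independent, because the events $h(e_j)=h(e_i)$ for $j\neq i$ are independent.

## 4. MATHEMATICAL ANALYSIS

We first bound the loss of a single counter, and then pass to the hash table.

### 4.1 Proof of the Bound for One Counter

Consider a sequence of copies of $e$ and labeled challengers. A counter *started* at a copy of $e$ begins with value $C=1$. Each later copy adds 1, and each later challenger subtracts 1 if its label satisfies $U\leqslant b^{-C}$. A counter that reaches 0 is discarded for good.

**THEOREM 1.** *Let $f\geqslant1$ copies of $e$ and $v$ challengers arrive in uniformly random order, with independent uniform labels. Let $X$ be the number of decrements of the counter started at the first copy. Then*

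$$E(X)\leqslant\frac{v}{(f+1)(b-1)}.$$

PROOF. For $k=1,\dots,f$, start a counter $C_k$ at the $k^{th}$ copy of $e$. All the counters read the same labels.

*The live counters always hold distinct values.* A copy of $e$ raises each of them by 1, to at least 2, and starts a new one at 1. A challenger that lowers a counter also lowers every smaller one, so it cannot make two values equal. Hence a challenger with label $U$ causes at most $\#\{c\geqslant1:U\leqslant b^{-c}\}$ decrements in all. This number has mean $\sum_{c\geqslant1}b^{-c}=1/(b-1)$.

The copies of $e$ cut the sequence of labels into blocks $B_0,\dots,B_f$, possibly empty. All vectors of block lengths with sum $v$ are equally likely, and the labels are i.i.d. and independent of the lengths. So permuting the blocks preserves their joint distribution, and $E|B_f|=v/(f+1)$.

Counter $C_k$ reads $(B_k,\dots,B_f)$. This tuple is distributed as $(B_1,\dots,B_{f-k+1})$, the first $f-k+1$ blocks that $C_1$ reads. Thus $C_k$ has the same expected number of decrements during $B_f$ as $C_1$ has during $B_{f-k+1}$. Summing over $k$ gives

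$$E(X)=E(\text{decrements of all counters during }B_f)\leqslant\frac{E|B_f|}{b-1}=\frac{v}{(f+1)(b-1)}.\qquad\square$$

**Example:** Let $b=2$, and let the sequence be $e,e,0.4,e,e,0.2$, where the numbers are labels. The successive sets of live values are $\{1\}$, $\{2,1\}$, $\{2\}$, $\{3,1\}$, $\{4,2,1\}$ and $\{4,1\}$.

**Analysis:** The constant in Theorem 1 cannot be improved. For $v=1$, the challenger lies in each block with probability $1/(f+1)$, so $E(X)=(1-b^{-f})/((f+1)(b-1))$.

### 4.2 The Error Bound for the Hash Table

**DEFINITION 4.1.** *Let $G$ be the event that both of the following hold.*

*(G1) Item $e_i$ is among the $\lambda_h$ hottest items of its bucket, receives a cell at its first arrival, and never loses it.*

*(G2) After that arrival, if $W$ holds, the decay attempts on $e_i$ are made precisely by the challengers. If $W$ fails, there are none.*

For a hot item, both conditions follow from the assumptions of [1]. Suppose that the cells only ever hold the $\lambda_h$ hottest items of the bucket. Then none of those items is refused or evicted, and every other arrival makes an attempt. If attempts fall on the $\lambda_h^{th}$ hottest item, they fall on $e_i$ exactly when $W$ holds.

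**THEOREM 2.** *In the random model of Section 3.2, for every $i$ and every $\epsilon>0$,*

$$Pr\{G\text{ and }f_i-\hat f_i\geqslant\epsilon N\}\leqslant\frac{P_{weak}E(V)}{\epsilon N(f_i+1)(b-1)}.\tag{3}$$

*Whenever the square root in (1) is real, the right side of (3) is at most $\delta$.*

PROOF. Put $a=P_{weak}E(V)/(b-1)$. On every run, define $X$ as in Theorem 1 from the subsequence formed by the arrivals of $e_i$ and the challengers. Given $h$, this subsequence is in uniformly random order. Theorem 1 and the independence of $W$ and $V$ therefore give

$$E(X\mathbf 1_W)\leqslant\frac{E(V\mathbf 1_W)}{(f_i+1)(b-1)}=\frac{a}{f_i+1}.$$

On $G\cap W$, the cell of $e_i$ follows the counter that defines $X$. On $G\setminus W$, it is never decremented. So $f_i-\hat f_i=X\mathbf 1_W$ on $G$, and Markov's inequality for $X\mathbf 1_W$ gives (3). Finally,

$$\epsilon N\delta=\frac{f_i-\sqrt{f_i^2-4a}}{2}=\frac{2a}{f_i+\sqrt{f_i^2-4a}}\geqslant\frac{a}{f_i}.\qquad\square\tag{4}$$

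**Analysis:** One could instead read the randomness assumption of [1] as a postulate: given $h$, each attempt meets a value uniform on $\{1,\dots,f_i\}$. The bound then holds as well, and Theorem 1 is not needed. Each attempt succeeds with probability at most $1/(f_i(b-1))$, so the expected loss is at most $a/f_i$. Markov's inequality and (4) give $\delta$. This is essentially the computation in [1] without the quadratic, but it assumes the feedback away.

## 5. THE ROLE OF THE ASSUMPTIONS

This section is not needed for the proof. It explains why Theorem 2 is stated as it is. All the examples are exactly Zipfian, and from Section 5.2 on we take $\epsilon N=1$.

### 5.1 The Direction of the Inequality

The statement printed in [1] is $Pr\{f_i-\hat f_i\leqslant\epsilon N\}\geqslant\delta$. If $0<4a\leqslant f_i^2$, then $\delta>1$ for small $\epsilon$, so this cannot hold. The use of Markov's inequality in [1] and the restatement in [3] both show that an upper tail bound is intended.

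### 5.2 Arrival Order

Take $w=\lambda_h=i=1$, $b=2$ and frequencies $(8,1)$, so that $\alpha=3$. Then $\delta=(8-\sqrt{60})/2<0.13$. Fix the order in which $e_2$ arrives third. The event $G$ always holds, and the error is 1 with probability $1/4>\delta$. So the bound fails for a fixed order.

### 5.3 The Target of the Decays

Take $w=\lambda_h=2$, $i=1$ and frequencies $(6,3,2)$, so that $\alpha=1$. Then $P_{weak}=0$ and $\delta=0$. With positive probability, all three items share a bucket, the order is

$$e_2,e_2,e_2,e_1,e_1,e_3,e_1,e_1,e_1,e_1,e_3,$$

and the first attempt succeeds. The two hottest items keep their cells throughout, yet $\hat f_1=5$. So (G2), which appears in [1] only inside the proof, cannot be dropped.

### 5.4 Joint and Conditional Probability

Fix any $b>1$. Take $\lambda_h=1$, $w=2$, $M=i+1$ and $f_j=L/j$, where $L$ is a large multiple of $(i+1)!$. Then $P_{weak}=2^{1-i}$, and (4) gives $\delta\leqslant2a/f_i\leqslant2^{1-i}/(b-1)$.

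We use the ballot theorem [10]: in a uniformly random order of $p$ votes for one candidate and $q<p$ for another, the first leads strictly throughout with probability $(p-q)/(p+q)$. Given $W$, consider the following events. Each probability is conditional on the preceding events, and limits are taken as $L\to\infty$.

1. Item $e_{i+1}$ shares the bucket of $e_i$. This has probability $1/2$.
2. The bucket's arrivals begin $e_i,e_i,e_{i+1}$. This probability tends to $i(i+1)^2/(2i+1)^3>1/8$.
3. The first attempt succeeds. This has probability $b^{-2}$.
4. Among the bucket's remaining arrivals, $e_i$ leads strictly throughout. This has probability $(f_i-f_{i+1}-1)/(f_i+f_{i+1}-3)$, which tends to $1/(2i+1)$.

Together they imply $G$ and $f_i-\hat f_i\geqslant1$. Since $G\subseteq W$ here, for large $L$ we get

$$Pr\{f_i-\hat f_i\geqslant1\mid G\}\geqslant\frac{1}{16b^2(2i+1)}.$$

This exceeds $\delta$ once $i$ is large. So $\delta$ does not bound the probability conditional on $G$.

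## 6. CONCLUSION

Counters that start at different arrivals of an item and share their coins never meet. For random arrival order and fully random hashing, this fact and one symmetry prove the corrected HeavyGuardian bound: the probability that its assumptions hold and the error reaches $\epsilon N$ is at most (1). The proof needs no Zipfian law, no uniformity postulate and no quadratic equation. It does not cover runs in which the item is admitted late, is evicted, or is decayed other than as in (G2).
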